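# The Exact Limit of "Low Rank + Sparse" Decomposition for Finding Dense Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oymak and Hassibi recover planted clusters of size $\Omega(\sqrt n)$ by splitting the adjacency matrix into a low rank part and a sparse part, with the nuclear norm standing in for the rank. Exhaustive search over partitions only needs size $\Omega(\log n)$, so one may hope that a better surrogate, or the rank itself, would go far below $\sqrt n$. We show that it does not, and we find the exact limit. Let the edge probability be $p>1/2$ inside the clusters and $q\le 1/4$ elsewhere. Then the limit is $\sqrt{qn/(2p-1)}$. Below it every concave spectral penalty fails, and above it the rank exactly recovers any number of clusters of size $o(n)$. For many equal clusters, we find the sharp threshold of rank minimization at general densities, for both of their programs. As $q\to1/2$, the blind program with the nuclear norm beats the one with the rank by an unbounded factor.

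## 1 Introduction

Many recovery methods replace a combinatorial objective by a convex one. In "low rank + sparse" decomposition [2, 3], one would like to solve

$$\min\ \operatorname{rank}(L)+\lambda\|S\|_0\quad\text{subject to}\quad L+S=A. \tag{1}$$

In practice the rank is relaxed to the nuclear norm and $\|S\|_0$ to $\|S\|_1$. Oymak and Hassibi [1] applied this relaxation, with the entries of $L$ kept in $[0,1]$, to a random graph on $n$ nodes with planted clusters of size $k$. Edges appear with probability $p$ inside the clusters and $q$ elsewhere. Their "blind" program succeeds if $p>1/2>q$ and $k\ge 8\sqrt n/(2p-1)$. Their "intelligent" program, which is told the total area of the clusters, succeeds if $k\ge4\sqrt n/(p-q)$.

Related programs were analyzed in [4, 5]. Vinayak, Oymak and Hassibi [6] sharpened the constants. To leading order, the blind program succeeds when $(2p-1)k>4\sqrt{q(1-q)n}$ and fails when $(2p-1)k<\sqrt{qn}$. Lower bounds for other specific relaxations appear in [7, 8], and Chen [9] showed that going polynomially below $\sqrt n$ in polynomial time would refute the planted clique conjecture. In contrast, exhaustive search over partitions works for $k\ge C\log n$ [7].

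These results suggest that $\sqrt n$ is the price of tractability, but they leave open the threshold of (1) itself. That problem is NP-hard already for rank one [10]. Guarantees for nonconvex decomposition typically need a corruption rate inversely proportional to the rank [11], or concern local optimality [12]. Here a constant fraction of the entries is corrupted, and the rank can be of order $\sqrt n$.

In this paper we determine when the planted matrix is the global minimizer of the unrelaxed programs. To our knowledge, no sharp threshold for this was known. The answer compares two quantities: the cost of freeing one unit of rank, by dropping a cluster or merging two, and the gain from spending that unit on noise. One way to spend it is to copy a row of $A$. This is the familiar obstruction to identifiability [2, 3], and it gives a short lower bound for all concave spectral penalties.

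Most of our work goes into the matching upper bound. We reduce the gain over all real matrices of rank $o(n)$ to an extremal problem on sections of the cube. We then show that, for $q\le1/4$, nothing beats copying rows. This also gives, to first order, the number of changes saved per unit of rank in the rigidity problem [13] for a random graph, in a version with bounded entries (compare [14]).

## 2 Basic Definitions and Notations

We write $J$ for the all-ones matrix and $\mathbf 1$ for the all-ones vector. The spectral, nuclear and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_\star$ and $\|\cdot\|_F$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $\|\cdot\|_0$ counts nonzero entries. Singular values are $\sigma_1\ge\sigma_2\ge\cdots$. The matrix $Z_{I\times I'}$ agrees with $Z$ on $I\times I'$ and is zero elsewhere. Projectors are orthogonal, and $P^\perp=\mathrm{Id}-P$. A *box matrix* is an element of $[0,1]^{n\times n}$. "W.h.p." means with probability tending to one as $n\to\infty$.

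**Definition 1 (Cluster model of [1]).** Fix constants $0<q<p_{\min}\le1$. There are $t\ge0$ disjoint clusters $\mathcal C_l\subset[n]$, with sizes $k_l$ and densities $p_l\ge p_{\min}$. Edges appear independently, with probability $p_l$ inside $\mathcal C_l$ and $q$ elsewhere. The adjacency matrix $A$ has unit diagonal. The planted matrix $L^0$ is the indicator of $\mathcal R=\bigcup_l\mathcal C_l\times\mathcal C_l$.

We assume throughout that $k_{\max}=\max_l k_l=o(n)$. The clusters may cover all nodes.

For $q<\theta<p_{\min}$, we score a matrix $L$ by $\langle A-\theta J,L\rangle$. The next two definitions describe the trade between score and rank.

**Definition 2 (Gain per dimension).** Let $x\in\{0,1\}^m$ have independent Bernoulli$(q)$ entries. Set

$$\gamma_\theta=\sup_{m,\,V}\ \frac1{\dim V}\ \mathbb E\max_{v\in V\cap[0,1]^m}\langle x-\theta\mathbf 1,v\rangle ,$$

where $V$ ranges over the nonzero linear subspaces of $\mathbb R^m$.

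**Definition 3 (Cost per dimension).** Set

$$\Gamma_\theta=\min\Big\{\min_l\,(p_l-\theta)k_l^2,\ \ \min_{l\ne l'}2(\theta-q)k_lk_{l'}\Big\},$$

with empty minima equal to $+\infty$. The two terms correspond to dropping a cluster and merging two.

## 3 The Unrelaxed Programs

Let $r_n$ be any sequence with $t\le r_n=o(n)$. When $t$ is unknown and the clusters have size $\Omega(\sqrt n)$, one can take $r_n=n/\log n$. Both programs minimize

$$\operatorname{rank}(L)+\lambda\|S\|_1 \tag{2}$$

over box matrices $L$ of rank at most $r_n$.

### 3.1 Blind Approach

Here $S=A-L$. For box matrices,

$$\|A-L\|_1=\|A\|_1-2\langle A-\tfrac12J,L\rangle. \tag{3}$$

### 3.2 Intelligent Approach

Here $S_{ij}=(1-A_{ij})L_{ij}$, and we also require $\langle J,L\rangle\ge|\mathcal R|$. This is the form obtained in Lemma 1 of [1]. For feasible $L$ and $\theta\le1$,

$$\langle J-A,L-L^0\rangle\ \ge\ -\langle A-\theta J,L-L^0\rangle. \tag{4}$$

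We say that a program *succeeds* if $L^0$ is its unique minimizer. In both programs $\|S\|_0\ge\|S\|_1$, with equality at $L^0$. Hence every success statement below also holds with $\|S\|_0$ in (2).

## 4 Main Results

**Theorem 1 (Main Result for Rank Minimization).** *Fix $\theta\in(q,p_{\min})$, $\mu>\gamma_\theta$ and $\epsilon>0$. Suppose $\Gamma_\theta\ge(\mu+\epsilon)n$. Then w.h.p. every box matrix $L\ne L^0$ of rank $r\le r_n$ satisfies*

$$\langle A-\theta J,\,L-L^0\rangle<\mu n\,(r-t). \tag{5}$$

By (4), the intelligent program then succeeds with $\lambda=1/(\mu n)$. If $\theta=1/2$, then by (3) the blind program succeeds with $\lambda=1/(2\mu n)$.

**Theorem 2 (Value of the Gain).**

*(a) $q(1-\theta)\le\gamma_\theta\le \dfrac{q(1-q)}{4(\theta-q)}$.*

*(b) If $q\le1/4$, then $\gamma_{1/2}=q/2$. If $1/3<q<1/2$, then $\gamma_{1/2}>q/2$.*

*(c) Let $c_*=\max_{z>0}z\,\mathbb E(g-z)_+\approx0.1012$, where $g$ is standard normal. As $\theta-q\to0$ with $q$ in a compact subset of $(0,1)$,*

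$$\gamma_\theta=(c_*+o(1))\,\frac{q(1-q)}{\theta-q}.$$

**Corollary 1 (Result for Blind Approach).** *Let $q\le1/4$ and $p_{\min}>1/2$, and fix $\epsilon>0$. If*

$$(2p_l-1)k_l^2\ge(1+\epsilon)\,qn\quad\text{for all }l,$$

*then the blind program with $\lambda^{-1}=(1+\epsilon/2)qn$ succeeds w.h.p.*

Indeed, $1-2q\ge1/2$ gives $\Gamma_{1/2}\ge(1+\epsilon)qn/2$, so Theorem 1 applies with $\mu=(1+\epsilon/2)q/2$.

**Corollary 2 (Result for Graphs without Clusters).** *Let $t=0$, $q\le1/4$ and $1\le r=o(n)$. W.h.p., the least number of entries of $A$ that must be changed to obtain a box matrix of rank at most $r$ is $\|A\|_0-(q+o(1))\,rn$.*

The lower bound is Theorem 1 with $\mu$ close to $q/2$. For the upper bound, keep $r$ rows and erase the rest.

With many clusters, Theorem 1 is sharp without the restriction $q\le 1/4$.

**Theorem 3 (Sharp Thresholds for Many Clusters).** *Suppose that $t\to\infty$, that all clusters have size $k$ and a fixed density $p$, and that $k^2/n\to\kappa\in(0,\infty)$. Put*

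$$\kappa(\theta)=\frac{\gamma_\theta}{\min\{p-\theta,\ 2(\theta-q)\}} .$$

*For the blind program, assume $q<1/2<p$ and let $\kappa^*=\kappa(1/2)$. For the intelligent program, assume $q<p<1$ and let $\kappa^*=\inf_{q<\theta<p}\kappa(\theta)$.*

- *If $\kappa>\kappa^*$, the program succeeds w.h.p. for a suitable $\lambda$.*
- *If $\kappa<\kappa^*$, then w.h.p. $L^0$ is not a minimizer for any $\lambda>0$.*

Two limits follow from Theorem 2(c).

- As $p\downarrow q$, the intelligent threshold is $k\sim2\sqrt{c_*\,q(1-q)n}/(p-q)$, where $2\sqrt{c_*}\approx0.636$. So, for fixed $q$, the dependence on $p-q$ in [1] cannot be improved even by the rank.
- As $q\uparrow1/2$ with $p$ fixed, the blind threshold is $k\sim\sqrt{c_*n/2}\,/(1-2q)$. The convex program of [1] needs only $8\sqrt n/(2p-1)$. So **the relaxation outperforms rank minimization by an unbounded factor**.

Our last result is a converse for all the usual surrogates of the rank. Replace (2) by

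$$\sum_i f(\sigma_i(L))+\sum_{i,j}h(|S_{ij}|), \tag{6}$$

where $f$ is concave and nondecreasing on $[0,\infty)$, $f(0)=0$, and $h(0)\le h(1)$. This covers the nuclear norm, the rank, Schatten quasi-norms and log-determinant penalties.

**Theorem 4 (Converse for All Spectral Penalties).** *Fix $\epsilon>0$. If $p_{\min}>1/2$ and*

$$(2p_l-1)k_l^2\le(1-\epsilon)\,qn\quad\text{for some }l,$$

*then w.h.p. the blind program fails simultaneously for all objectives (6). If $k_l^2\le(1-\epsilon)qn$ for some $l$, the same holds for the intelligent program, for any $p_{\min}>q$.*

**Remark.** For $q\le1/4$, Corollary 1 and Theorem 4 match. Within the class (6), the requirement $8\sqrt n/(2p_l-1)$ of [1] can be lowered to $(1+o(1))\sqrt{qn/(2p_l-1)}$ and no further.

## 5 Future Extensions and Conclusion

### 5.1 Future Extensions

**A closed form for the gain.** We do not have a formula for $\gamma_\theta$ in general. The lines $V=\mathbb R\mathbf 1$ give $\gamma_\theta\ge\max_m\mathbb E(\mathrm{Bin}(m,q)-\theta m)_+$. By the proof of Theorem 2, this is tight for $\theta=1/2$ and $q\le1/4$, and asymptotically tight as $\theta\to q$. We do not know whether it is always tight.

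**Other constraints.** Our proof of Theorem 1 needs the box constraint, the bound $r_n=o(n)$ and the assumption $k_{\max}=o(n)$. Requiring $L$ to be symmetric does not change Theorem 3 (see Section 8). Requiring $L\succeq0$, which neither of the two programs analyzed in [1] does, would exclude our competitors. We leave that case open.

### 5.2 Final Comments

The $\sqrt n$ barrier for these programs comes from the objective, and it remains with unlimited computation. A cluster of size $k$ and a single row with $k^2$ ones have the same singular value, so no spectral penalty can tell them apart.

## 6 Proof of Theorem 1

We split $L-L^0$ into a few heavy rows and columns and a light remainder. Section 6.2 shows that the remainder cannot fit the noise. Section 6.3 shows that the heavy part gains about $\gamma_\theta n$ at most per unit of rank. Section 6.4 shows that rank taken from the clusters costs about $\Gamma_\theta$ at least per unit.

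The constants $c,C>0$ depend only on $q,\theta,p_{\min},\mu,\epsilon$, and all $o(\cdot)$ terms are uniform in $L$. If $t\ge1$, let $k=\min_lk_l$. The hypothesis gives $k^2\ge\mu n$, so $t\le n/k\le k/\mu$ and $t=O(\sqrt n)$.

The function $\theta\mapsto\gamma_\theta$ is a supremum of convex functions. It is finite by Theorem 2(a), whose proof is independent of this section, and so it is continuous. Fix $\theta'\in(q,\theta)$ with $\gamma':=\gamma_{\theta'}<\mu$.

### 6.1 Perturbation analysis

For a box matrix $L$ of rank $r$, write

$$E=L-L^0,\qquad W=\|E\|_1,\qquad \bar W=W+n(r-t)_+ .$$

Note that $\|E\|_F^2\le W$. Let $\bar A$ equal $p_l$ on $\mathcal C_l\times\mathcal C_l$ and $q$ elsewhere. Put $\Xi=A-\bar A$ and $B=A-\theta J$. Since $E\le0$ on $\mathcal R$ and $E\ge0$ off $\mathcal R$,

$$\langle B,E\rangle=\langle\Xi,E\rangle-\operatorname{cost}(E),\qquad \operatorname{cost}(E):=\sum_{i,j}|\bar A_{ij}-\theta|\,|E_{ij}|\ \ge\ cW. \tag{7}$$

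We use the following form of convex concentration [15, Theorem 6.10]. If $\Phi$ is convex and $1$-Lipschitz in the Frobenius norm, then

$$\mathbb P\big(\Phi(\Xi)>\mathbb E\Phi(\Xi)+u\big)\le e^{-u^2/4}. \tag{8}$$

Let $P_0$ be the projector onto the span of the cluster indicators.

**Lemma 1.** *Fix $\beta\in(0,1)$. W.h.p.:*

*(a) $\|\Xi\|\le C\sqrt n$;*

*(b) $\|\Xi_{\Omega\times\Omega}\|\le C\beta^{1/4}\sqrt n$ for all $\Omega$ with $|\Omega|\le\beta n$;*

*(c) $\|\Xi-P_0^\perp\Xi P_0^\perp\|_\infty=o(1)$.*

*Proof.* The standard bound for symmetric matrices with independent bounded entries gives $\mathbb E\|\Xi_{\Omega\times\Omega}\|\le C\sqrt{|\Omega|}$. There are at most $e^{2\sqrt\beta n}$ sets of size at most $\beta n$, so (8) gives (a) and (b). By Hoeffding's inequality, w.h.p. all entries of $P_0\Xi$ and $\Xi P_0$ are $O(\sqrt{\log n/k})$. The nonzero entries of $P_0\Xi P_0$ are averages of these. This gives (c). ∎

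If $L$ violates (5), then (7) and Lemma 1(a) give $cW\le C\sqrt{n(r+t)W}+\mu nt$. So we need only consider matrices with

$$\bar W\le Cn(r_n+t)=o(n^2). \tag{9}$$

### 6.2 Solving the light case

Call a matrix *$\eta$-light* if each of its rows and columns has $\ell_1$ norm at most $\eta n$. The following lemma is a discretized, greedy form of the row sampling of Frieze, Kannan and Vempala [16].

**Lemma 2.** *For each $\xi\in(0,1)$ there is $\eta>0$ with the following property. For each integer $\rho\ge1$ there is a family $\mathcal F_\rho$ of at most $e^{\xi\rho n}$ projectors, each of rank at most $\rho/\eta$. For every $\eta$-light $Z$ with $\|Z\|_\infty\le4$, some $\Pi\in\mathcal F_\rho$ satisfies*

$$\|GZ\Pi^\perp\|_F^2\le\xi\,\|G\|^2\,\|Z\|_1\quad\text{for all }G\text{ of rank at most }\rho .$$

*Proof.* Choose $\alpha>0$ with $9\alpha^{1/8}\le\xi$. Set $\eta=\alpha^2$ and $s=\lfloor\rho\alpha^{-1/4}\rfloor$. The set $\mathcal N=\{z\in\mathbb Z^n:\|z\|_1\le\alpha n\}$ has at most $(3e/\alpha)^{\alpha n}\le e^{3\sqrt\alpha n}$ elements. Let $\mathcal F_\rho$ consist of the projectors onto spans of at most $s$ elements of $\mathcal N$. Its size and ranks are as claimed.

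Round the entries of $Z$ toward zero to multiples of $\alpha$, obtaining $Z'$. The rows of $Z'$ lie in $\alpha\mathcal N$. Also $\|Z-Z'\|_F^2\le\alpha\|Z\|_1$ and $\|Z'\|_F^2\le4\|Z\|_1$.

Build $\Pi$ by adding rows of $Z'$ to its range one at a time. Let $R=Z'\Pi^\perp$ be the current residual, with rows $R_i$. If $R_i\neq0$, adding row $i$ lowers $\|R\|_F^2$ by $\|RR_i^T\|^2/\|R_i\|^2$. Averaging with weights $\|R_i\|^2$ shows that the best row lowers it by at least $\|RR^T\|_F^2/\|R\|_F^2$. Hence one of the first $s+1$ residuals has $\|RR^T\|_F^2\le\|Z'\|_F^4/(s+1)$. For that residual, and for $\|G\|\le1$,

$$\|GR\|_F^2=\langle G^TG,RR^T\rangle\le\sqrt\rho\,\|RR^T\|_F\le4\alpha^{1/8}\|Z\|_1 .$$

Adding the rounding error gives $\|GZ\Pi^\perp\|_F\le3\alpha^{1/16}\|Z\|_1^{1/2}$. ∎

The bound in the next lemma has no term proportional to $nt$. This is what gives exact rather than approximate recovery.

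**Lemma 3.** *Fix $\delta>0$ and a sequence $w_n=o(n^2)$. There is $\eta>0$ such that w.h.p.*

$$\langle\Xi,E\rangle\le\delta\bar W$$

*for every box matrix $L$ such that $E$ is $\eta$-light and $\bar W\le w_n$.*

*Proof.* Let $N=P_0^\perp EP_0^\perp=P_0^\perp LP_0^\perp$. By Lemma 1(c), $\langle\Xi,E\rangle=\langle\Xi,N\rangle+o(W)$. Since $P_0$ averages over clusters, $N$ is $4\eta$-light, $\|N\|_\infty\le4$ and $\|N\|_1\le4W$. We will use the following consequence of Weyl's inequalities:

$$\|Z_1+Z_2\|_\star\le\sum_{i\le\rho}\sigma_i(Z_1+Z_2)+\|Z_2\|_\star\qquad\text{if }\operatorname{rank}Z_1\le\rho. \tag{10}$$

*Step 1: a decomposition of $N$.* Fix a small $\beta>0$. We claim that there is a set $\Omega$ with $|\Omega|\le\beta n$ and a decomposition $N=N_1+N_2+N_3$, with $N_2$ supported on $\Omega\times\Omega$, such that

$$\operatorname{rank}N_1\le\frac{C\bar W}{\beta^2n},\qquad\|N_3\|_\star\le\frac{C\sqrt\beta\,\bar W}{\sqrt n},\qquad\|N_{\Omega\times\Omega}\|_\star\le\frac{C\bar W}{\sqrt n}. \tag{11}$$

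If $t=0$ or $W\ge\beta^2nk/4$, then $t\le CW/(\beta^2n)$. Since $\operatorname{rank}N\le r$, we can take $N_1=N$ and $\Omega=\emptyset$.

Now suppose $W<\beta^2nk/4$. The matrix $L^0$ has $t$ singular values that are at least $k$, and $\|P_0LP_0-L^0\|_F^2\le W$. By Mirsky's inequality, the number $t'$ of singular values of $P_0LP_0$ that are at least $k/2$ satisfies $t'\ge t-4W/k^2$. Let $U_1$ and $U_2$ hold the corresponding left and right singular vectors. Put

$$\Theta=U_2(U_1^TLU_2)^{-1}U_1^T,\qquad\text{so that }\|\Theta\|\le2/k.$$

The Schur complement $L-L\Theta L$ has rank $r-t'\le C\bar W/n$. Let $N_1=P_0^\perp(L-L\Theta L)P_0^\perp$. Then

$$N=N_1+F\Theta F',\qquad F=P_0^\perp EP_0,\qquad F'=P_0EP_0^\perp .$$

Both $\|F\|_F^2$ and $\|F'\|_F^2$ are at most $W$, so $\|F\Theta F'\|_\star\le2W/k$. By (10),

$$\|N\|_\star\le\sqrt{W\operatorname{rank}N_1}+2W/k\le C\bar W/\sqrt n .$$

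This gives the last bound in (11) for any $\Omega$.

Let $\Omega$ index the rows of $F$ and the columns of $F'$ that contain an entry of modulus above $\beta$. Each row of $F$ is constant on each cluster and zero off the clusters, so such a row has $\ell_1$ norm at least $\beta k$. The same holds for the columns of $F'$. Since $\|F\|_1,\|F'\|_1\le2W$, we get $|\Omega|\le4W/(\beta k)\le\beta n$.

The remaining rows of $F$ have total squared norm at most $2\beta W$, and so do the remaining columns of $F'$. Therefore $N_2=(F\Theta F')_{\Omega\times\Omega}$ and $N_3=F\Theta F'-N_2$ satisfy (11).

*Step 2: bounding the noise.* By Lemma 1(b) and (11), $\langle\Xi,N_{\Omega\times\Omega}\rangle\le C\beta^{1/4}\bar W$.

Put $Z=N-N_{\Omega\times\Omega}$ and $\rho=4\operatorname{rank}N_1=o(n)$. Then $Z$ is a matrix of rank at most $\rho/2$ plus one of nuclear norm at most $2\|N_3\|_\star$. If $\rho=0$, this already gives $\langle\Xi,Z\rangle\le C\sqrt\beta\,\bar W$.

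Otherwise take $\xi=\beta^3$, and take $\eta$ small enough that Lemma 2 applies to $Z$ and $Z^T$. Let $\Pi,\Pi'\in\mathcal F_\rho$ be the resulting projectors. The matrix

$$Z-\Pi'Z\Pi=Z\Pi^\perp+\Pi'^\perp Z\Pi$$

is a matrix of rank at most $\rho$ plus one of nuclear norm at most $4\|N_3\|_\star$. For each term on the right, the top $\rho$ singular values sum to at most $2\sqrt{\xi\rho W}$, by Lemma 2 with $G$ a projector. So (10) and Lemma 1(a) give

$$\langle\Xi,Z-\Pi'Z\Pi\rangle\le C\sqrt{\xi\rho nW}+C\sqrt\beta\,\bar W .$$

For fixed $\Pi,\Pi'\in\mathcal F_\rho$ we have $\mathbb E\|\Pi'\Xi\Pi\|_F^2\le C\operatorname{rank}\Pi\cdot\operatorname{rank}\Pi'=o(\rho n)$. Apply (8) with $u=4\sqrt{\xi\rho n}$, and take a union bound over all pairs and all $\rho$. W.h.p. $\|\Pi'\Xi\Pi\|_F\le5\sqrt{\xi\rho n}$ for all of them. Since $\|Z\|_F^2\le W$, this gives $\langle\Xi,\Pi'Z\Pi\rangle\le5\sqrt{\xi\rho nW}$.

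Finally, $\xi\rho n\le C\beta\bar W$ by (11). Altogether $\langle\Xi,E\rangle\le C\beta^{1/4}\bar W$, and we choose $\beta$ accordingly. ∎

### 6.3 Solving the heavy case

We first extend Definition 2 to points that are only close to an affine subspace. We use Kashin's theorem [17] in the following form. For each $\beta\in(0,1)$ there is $K_\beta$ such that every $\mathbb R^m$ has a subspace $V_0$ of dimension at most $\beta m$ with

$$\min_{z\in V_0}\|y-z\|_\infty\le K_\beta\|y\|_2/\sqrt m\quad\text{for all }y\in\mathbb R^m.$$

**Lemma 4.** *For each $\delta\in(0,1)$ there is $K$ such that, for every affine subspace $V\subset\mathbb R^m$, the function*

$$\phi_V(x)=\max_{v\in[0,1]^m}\big\{\langle x-\theta'\mathbf 1,v\rangle-K\operatorname{dist}(v,V)^2\big\}$$

*satisfies $\mathbb E\phi_V(x)\le\gamma'\dim V+\delta m$. Here $x$ is as in Definition 2, and the distance is Euclidean.*

*Proof.* Let $\beta=\delta/(1+\gamma')$ and $K=K_\beta^2/\beta$. Let $V^+$ be the linear span of $V$, $V_0$ and $\mathbf 1$.

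Given $v\in[0,1]^m$, put $s=K_\beta\operatorname{dist}(v,V)/\sqrt m$. There is $v'\in V^+$ with $\|v-v'\|_\infty\le s$. The point $(v'+s\mathbf 1)/(1+2s)$ lies in $V^+\cap[0,1]^m$ and is within $2s$ of $v$ in every coordinate. Passing to it lowers the inner product by at most $2sm\le\beta m+K\operatorname{dist}(v,V)^2$. Thus

$$\mathbb E\phi_V\le\gamma'(\dim V+\beta m+2)+\beta m=\gamma'\dim V+\delta m+2\gamma'.$$

The function $\phi_V$ is additive over Cartesian products. Apply this bound to the $j$-fold product of $V$, divide by $j$, and let $j\to\infty$. ∎

The next lemma says that heavy rows gain nothing by reusing the row space of the light part.

**Lemma 5.** *Fix $\delta\in(0,1/4)$ and a sequence $\rho_n=o(n)$. There are $\zeta\in(0,\delta)$ and $\eta>0$ such that the following holds w.h.p. Suppose that:*

- *$I\subset[n]$ and $\rho$ is an integer with $1\le|I|\le\rho\le\rho_n$;*
- *$\tilde L$ is a box matrix, $\tilde L-L^0$ is $\eta$-light, and $\|\tilde L-L^0\|_1\le\rho n$;*
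- *$X$ is a box matrix supported on $I\times I^c$;*
- *there are $X_a$ and $G$, supported on the rows $I$, with $\operatorname{rank}X_a\le a$, $\|G\|\le\zeta^{-8}$ and $\|X-X_a-G\tilde L\|_F\le\zeta\sqrt{\rho n}$.*

*Then $\langle A-\theta'J,X\rangle\le\gamma'an+4\delta\rho n$.*

*Proof.* Take $K$ from Lemma 4. Choose $\zeta<\delta$ with $16K\zeta^2\le\delta$, and take $\eta$ from Lemma 2 with $\xi=\zeta^{18}$. We regard $X$, $X_a$ and $G$ as having $|I|$ rows.

Apply Lemma 2 to $\tilde L-L^0$. Enlarge the range of the resulting $\Pi$ by the cluster indicators. Then $\operatorname{rank}\Pi=o(n)$ and $\|G\tilde L\Pi^\perp\|_F\le\zeta\sqrt{\rho n}$.

Let $P$ project onto the column space of $X_a$, and put $T=P^\perp X\Pi$. Then

$$\|X-PX-T\|_F=\|P^\perp X\Pi^\perp\|_F\le2\zeta\sqrt{\rho n},\qquad\|T\|_F\le\|X\|_F\le\sqrt{\rho n}.$$

Replace $P$ by a point of a spectral-norm $\zeta$-net of the projectors of the same rank. Replace $T$ by a point of a $\zeta\sqrt{\rho n}$-net of the ball $\{T=T\Pi,\ \|T\|_F\le\sqrt{\rho n}\}$. Write $X_j,T_j$ for columns and $V_j=T_j+\operatorname{range}P$. We obtain

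$$\sum_j\operatorname{dist}(X_j,V_j)^2\le16\zeta^2\rho n .$$

Consequently,

$$\langle A-\theta'J,X\rangle\le\Phi+\delta\rho n,\qquad\Phi:=\sum_{j\notin I}\phi_{V_j}\big((A_{ij})_{i\in I}\big).$$

For given $\rho$, the number of choices of $(I,\Pi,P,T)$ is at most

$$(n+1)^\rho\,e^{\xi\rho n}\,(\rho+1)\,(3/\zeta)^{\rho^2+o(\rho n)}=e^{(\xi+o(1))\rho n}.$$

Fix one choice. Then $\Phi$ depends on at most $\rho n$ independent entries of $A$, and changing one entry changes $\Phi$ by at most $1$. All but $\rho k_{\max}$ of these entries are Bernoulli$(q)$. So Lemma 4 gives, for large $n$,

$$\mathbb E\Phi\le\gamma'n\operatorname{rank}P+2\delta\rho n.$$

By McDiarmid's inequality, $\Phi>\mathbb E\Phi+\delta\rho n$ has probability at most $e^{-2\delta^2\rho n}$. Since $\xi<\delta^2$, a union bound over all choices and all $\rho$ finishes the proof. ∎

### 6.4 Accounting for the rank

Both lemmas here are deterministic. Let $\nu_\zeta(Z)$ be the number of singular values of $Z$ that exceed $\zeta\sqrt n$.

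**Lemma 6.** *Let $0<\zeta\le1/4$. Let*

$$Z=\begin{pmatrix}H&X\\Y&D\end{pmatrix}$$

*be a square matrix of order at most $n$ with entries in $[0,1]$, where $H$ is $m\times m$. There are integers $a,b\ge0$ with*

$$a+b+\nu_\zeta(D)\le\operatorname{rank}Z+2\zeta^2m$$

*such that $\|X-X_a-GD\|\le\zeta\sqrt n$ for some $X_a$ of rank at most $a$ and some $G$ with $\|G\|\le\zeta^{-8}$. The same holds with $(Y^T,D^T,b)$ in place of $(X,D,a)$.*

*Proof.* Divide $Z$ by $\sqrt n$. The block $(H\ X)$ then has squared Frobenius norm at most $m$, so at most $\zeta^2m$ of its singular values exceed $1/\zeta$. Remove them by multiplying this block on the left by a projector. Treat the first $m$ columns in the same way, on the right.

These steps do not increase the rank or change $D$. They change each of $X$ and $Y$ by a matrix of rank at most $\zeta^2m$. So it suffices to prove the claim without the term $2\zeta^2m$, assuming $\|H\|,\|X\|,\|Y\|\le1/\zeta$.

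Let $Q$ project onto the right singular vectors of $D$ with singular value above $\zeta^7$. Then $XQ=GD$ for some $G$ with $\|G\|\le\zeta^{-8}$. Let $X_a$ be the part of $XQ^\perp$ with singular values above $\zeta$. Let $\mathcal X$ be its row space and $a=\dim\mathcal X$. This gives the required approximation, and

$$\|Xx\|\ge\zeta\|x\|,\qquad\|Dx\|\le\zeta^7\|x\|\qquad(x\in\mathcal X).$$

The transposed construction gives a $b$-dimensional space $\mathcal Y$ on which $\|Y^Ty\|\ge\zeta\|y\|$ and $\|D^Ty\|\le\zeta^7\|y\|$. Let $\mathcal Z$ be spanned by the right singular vectors of $D$ with singular value above $\zeta$.

It remains to show that the map $(x,y,z)\mapsto Z\binom{Y^Ty}{x+z}$ is injective on $\mathcal X\times\mathcal Y\times\mathcal Z$. Put $w=Y^Ty$ and $s=\|x\|+\|z\|$, and suppose

$$Hw+X(x+z)=0,\qquad Yw+D(x+z)=0 .$$

Pairing the second equation with $y$ gives $\|w\|^2\le\zeta^7\|y\|s\le\zeta^6\|w\|s$. So $\|w\|\le\zeta^6s$. The second equation and then the first give

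$$\zeta\|z\|\le\|Yw\|+\|Dx\|\le2\zeta^5s,\qquad\zeta\|x\|\le\|Hw\|+\|Xz\|\le3\zeta^3s .$$

Hence $s\le(2\zeta^4+3\zeta^2)s$, which forces $s=0$. Then $w=0$ and $y=0$. ∎

**Lemma 7.** *Let $t\ge1$, let $\tilde L$ be a box matrix, and put $d=(t-\nu_\zeta(\tilde L))_+$. Then*

$$\operatorname{cost}(\tilde L-L^0)\ge(1-\zeta/\sqrt\mu)\,\Gamma_\theta\,d .$$

*Proof.* Let $M_{ll'}$ be the average of $\tilde L$ over $\mathcal C_l\times\mathcal C_{l'}$. Then $M=U^T\tilde LU$, where $U$ has columns $\mathbf 1_{\mathcal C_l}/k_l$ and $\|U\|^2=1/k$. So at least $d$ singular values of $M$ are at most $\zeta\sqrt n/k\le\zeta/\sqrt\mu$.

Let $Q$ project onto $d$ corresponding right singular vectors. The off-diagonal entries of any projector satisfy $Q_{ll'}^2\le Q_{ll}(1-Q_{ll})\le1/4$. Therefore

$$d\Big(1-\frac\zeta{\sqrt\mu}\Big)\le\langle\mathrm{Id}-M,Q\rangle\le\sum_l(1-M_{ll})+\frac12\sum_{l\ne l'}M_{ll'}\le\frac{\operatorname{cost}(\tilde L-L^0)}{\Gamma_\theta}.$$

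The last step uses Definition 3 and (7). ∎

### 6.5 Final step

*Choice of scales.* Fix a small $\delta>0$ and let $j_0=\lceil2/\delta\rceil$. Define constants $1=\eta_1>\dots>\eta_{j_0+1}$ as follows. Given $\eta_j$, apply Lemma 5 with $\delta\eta_j$ in place of $\delta$, and call the resulting parameter $\zeta_j$. Choose $\eta_{j+1}<\eta_j$ so that $2\eta_{j+1}$ is below the lightness constant of that application and the one of Lemma 3. The sequences $w_n$ and $\rho_n$ are supplied by (9). We work on the intersection of these finitely many events.

*Splitting $L$.* Let $L\ne L^0$ satisfy (9). Define the *mass* of node $i$ as the sum of the $\ell_1$ norms of row $i$ and column $i$ of $E$. The masses add up to $2W$. So for some $j\le j_0$, the nodes with mass in $(\eta_{j+1}n,\eta_jn]$ have total mass at most $\delta W$.

Let $I$ be the set of nodes with mass above $\eta_jn$, and $O$ the set of nodes with mass at most $\eta_{j+1}n$. Put

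$$\tilde L=L_{O\times O},\qquad\tilde E=\tilde L-L^0,\qquad X=L_{I\times O},\qquad Y=L_{O\times I}.$$

At most $2W/(\eta_{j+1}n)$ nodes lie outside $O$. Since $k_{\max}=o(n)$, the rows and columns of $L^0$ through them have total $\ell_1$ norm $o(W)$. Also $|I|^2=o(W)$ by (9). Hence

$$E=\tilde E+X+Y+R,\qquad\|R\|_1\le2\delta W,\qquad\|\tilde E\|_1\le2W, \tag{12}$$

and $\tilde E$ is $2\eta_{j+1}$-light. Since $\operatorname{rank}\tilde L\le r$, Lemma 3 and (7) give

$$\langle B,\tilde E\rangle\le-\operatorname{cost}(\tilde E)+2\delta\bar W. \tag{13}$$

*The heavy part.* Let $d=(t-\nu_{\zeta_j}(\tilde L))_+$ and $u=r-t+d$. Then $u\ge r-\nu_{\zeta_j}(\tilde L)\ge0$ and $u\ge(r-t)_+$. We claim that

$$\langle B,X+Y\rangle\le\gamma'nu-(\theta-\theta')\big(\|X\|_1+\|Y\|_1\big)+C\delta W. \tag{14}$$

This is trivial if $I$ is empty. Otherwise let $\rho=\lceil2W/(\eta_jn)\rceil$. Then

$$|I|\le\rho\le4W/(\eta_jn),\qquad\|\tilde E\|_1\le\rho n.$$

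Apply Lemma 6 to the principal submatrix of $L$ on $I\cup O$. It gives $a$ and $b$ with $n(a+b)\le nu+4\delta W$. Each of its error matrices has at most $\rho$ rows, so its Frobenius norm is at most $\zeta_j\sqrt{\rho n}$. Lemma 5 therefore applies to $(X,\tilde L)$ and, since $A$ is symmetric, to $(Y^T,\tilde L^T)$. Each application has error $4\delta\eta_j\rho n\le16\delta W$. This proves (14).

*Conclusion.* By Lemma 7 and $\Gamma_\theta\ge(\mu+\epsilon)n$, we have $\mu nd\le(1-c)\operatorname{cost}(\tilde E)$ for small $\delta$. This is trivial when $t=0$. Moreover,

$$\gamma'nu=\mu n(r-t)+\mu nd-(\mu-\gamma')nu .$$

Combining these with (12), (13) and (14),

$$
\begin{aligned}
\langle B,E\rangle-\mu n(r-t)&\le-c\big(\|\tilde E\|_1+\|X\|_1+\|Y\|_1+n(r-t)_+\big)+C\delta\bar W\\
&\le(-c+C\delta)\,\bar W .
\end{aligned}
$$

The constants do not depend on $\delta$, and $\bar W>0$. Taking $\delta$ small proves (5). ∎

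## 7 Proof of Theorem 2

### 7.1 A projection bound

Write $s=q(1-q)$, $\tau=\theta-q$ and $y=x-q\mathbf 1$. Let $P$ be the projector onto $V$. For $v\in V\cap[0,1]^m$,

$$\langle x-\theta\mathbf 1,v\rangle=\langle Py-\tau\mathbf 1,v\rangle\le\sum_i\big((Py)_i-\tau\big)_+ . \tag{15}$$

We use $\sum_jP_{ij}^2=P_{ii}$ and $\sum_iP_{ii}=\dim V$. We also use that, for all real $z$ and all $u>0$,

$$(z-u)_+\le\frac{z^2}{4u},\qquad(z-u)_+\le\frac{27z^4}{256u^3}. \tag{16}$$

Since $\mathbb E(Py)_i^2=sP_{ii}$, the first inequality in (16) gives the upper bound in (a). The choice $m=1$ gives the lower bound.

### 7.2 Solving the case $q\le1/4$

Let $\theta=1/2$, and fix $i$. Put

$$a=P_{ii},\qquad b=1-a,\qquad u=a+(1-2q)b,\qquad Z=2\sum_{j\ne i}P_{ij}y_j .$$

Then $2((Py)_i-\tau)=Z+2ax_i-u$, and $Z$ is independent of $x_i$. By (15), it suffices to show that

$$\mathbb E(Z+2ax_i-u)_+\le qa. \tag{17}$$

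Since $\sum_{j\ne i}P_{ij}^2=ab$ and $\mathbb Ey_j^4=s(1-3s)$,

$$\mathbb EZ^2=4sab,\qquad\mathbb EZ^4\le16a^2b^2s\max\{1-3s,\,3s\}\le18a^2b^2s(1-2q).$$

The last step uses $1-3s\le1-2q$ and $3s\le9/16\le\frac98(1-2q)$, both valid for $q\le1/4$.

When $x_i=1$, the first inequality in (16) gives

$$\mathbb E(Z+2a-u)_+\le\frac{a^2+sab}{u}=a-\frac{ab}{u}(1-3q+q^2).$$

When $x_i=0$, the second inequality in (16) and $u^2\ge4(1-2q)ab$ give

$$\mathbb E(Z-u)_+\le\frac{27\cdot18}{256\cdot4}\cdot\frac{sab}u\le\frac{sab}{2u}.$$

Averaging with weights $q$ and $1-q$, the left side of (17) is at most

$$qa-\frac{qab}{2u}(1-4q+q^2)\le qa .$$

Together with (a), this proves $\gamma_{1/2}=q/2$. For $q>1/3$, the line $V=\mathbb R(1,1,1)$ gives $\gamma_{1/2}\ge3q^2/2>q/2$. This proves (b).

### 7.3 The limit $\theta-q\to0$

For the lower bound, take $V=\mathbb R\mathbf 1$ and $m=\lceil z^2s/\tau^2\rceil$, where $z$ attains $c_*$. The central limit theorem gives

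$$\mathbb E\Big(\sum_jy_j-\tau m\Big)_+=(c_*+o(1))\,s/\tau.$$

For the upper bound, let $\beta=\sqrt\tau$. At most $\dim V/\beta$ indices $j$ have $P_{jj}>\beta$. Let $y'$ be $y$ with these coordinates set to zero. Then (15) holds with $y'$ in place of $y$ on the right, after adding $\dim V/\beta$.

If $P_{ii}=0$, the $i$th term vanishes. Otherwise put $Y=(Py')_i/\sqrt{sP_{ii}}$ and $z=\tau/\sqrt{sP_{ii}}$, so that

$$\mathbb E\big((Py')_i-\tau\big)_+=\frac{sP_{ii}}\tau\ z\,\mathbb E(Y-z)_+ .$$

The variable $Y$ has variance at most $1$. Since $P_{ij}^2\le P_{ii}P_{jj}$, it is a sum of independent centered terms of modulus at most $\sqrt{\beta/s}=o(1)$. Add an independent centered Gaussian to make the variance $1$. By Jensen's inequality, this can only increase $\mathbb E(Y-z)_+$.

For $z\le3$, the central limit theorem gives $z\,\mathbb E(Y-z)_+\le c_*+o(1)$, uniformly in $V$, $i$ and $z$. For $z>3$, the second inequality in (16) and $\mathbb EY^4\le4$ give $z\,\mathbb E(Y-z)_+\le0.05<c_*$. Summing over $i$,

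$$\gamma_\theta\le(c_*+o(1))\,s/\tau+\tau^{-1/2}.$$

This proves (c). ∎

## 8 Proof of Theorem 3

If $\kappa>\kappa(\theta)$, then $\lim\Gamma_\theta/n>\gamma_\theta$, and success follows from Theorem 1. For the converse, we construct a feasible matrix with no larger rank and a strictly smaller sparse term.

A *move* consists of a subspace $V\subset\mathbb R^m$ of dimension $d$, a map $v:\{0,1\}^m\to V\cap[0,1]^m$, and a choice between dropping and merging. It modifies $L^0$ in two steps.

1. Erase $d$ clusters, or merge $d$ disjoint pairs of clusters into all-ones blocks. This lowers the rank by $d$.
2. Take a set $I$ of $m$ nodes in another cluster $\mathcal C$ and overwrite the rows $I$. Put $v((A_{ij})_{i\in I})$ in column $j$ if $j\notin\mathcal C$, and zero otherwise. This raises the rank by at most $d$.

Let $E$ be the resulting change. By the law of large numbers, $\langle A-\theta J,E\rangle/n$ converges in probability to the affine function

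$$\psi(\theta)=\mathbb E\langle x-\theta\mathbf 1,v(x)\rangle-d\kappa\cdot\begin{cases}p-\theta&\text{for dropping,}\\ 2(\theta-q)&\text{for merging.}\end{cases}$$

If $q<\theta<p$ and $\kappa<\kappa(\theta)$, then Definition 2 provides a move with $\psi(\theta)>0$. With $\theta=1/2$ and (3), this settles the blind program.

For the intelligent program, write $\psi(\theta)=\psi(1)+(1-\theta)\omega$. Here $\omega$ is the limit of $\langle J,E\rangle/n$, and $\psi(1)$ is the limiting decrease of $\|S\|_1/n$. Since $t\to\infty$, any fixed number of moves can be made at once, and their effects add. It therefore suffices to find a convex combination of the points $(\omega,\psi(1))$ in the open positive quadrant. Its weights can then be made rational, and cleared of denominators.

Suppose there is none. By separation, there are $\alpha,\beta\ge0$, not both zero, with $\alpha\omega+\beta\psi(1)\le0$ for all moves. Merging moves have $\omega>0$, so $\beta>0$. Hence every move has $\psi(\theta)\le0$ at $\theta=1-\alpha/\beta\le1$. Each range of $\theta$ gives a contradiction.

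- If $q<\theta<p$, some move has $\psi(\theta)>0$, because $\kappa<\kappa^*\le\kappa(\theta)$.
- If $\theta\le q$, merging with $m=1$ and $v(x)=x$ gives $\psi(\theta)=q(1-\theta)+2\kappa(q-\theta)>0$.
- If $p\le\theta\le1$, dropping with the same $v$ gives $\psi(\theta)=q(1-\theta)+\kappa(\theta-p)>0$, because $p<1$. ∎

**Remark.** The competitor can be made symmetric. Use the same cluster $\mathcal C$ for all moves, free $2d$ units of rank in step 1, and overwrite the columns $I$ by the transpose of the rows $I$. This doubles $\psi$.

## 9 Proof of Theorem 4

We use Rotfel'd's inequality [18]: for $f$ as in (6), the function $\operatorname{pen}(Z)=\sum_if(\sigma_i(Z))$ satisfies $\operatorname{pen}(Z+Z')\le\operatorname{pen}(Z)+\operatorname{pen}(Z')$.

Let $\mathcal C_l$ be the cluster in the hypothesis, so that $k_l=O(\sqrt n)$, and fix $i\in\mathcal C_l$. W.h.p. node $i$ has $\Delta=(q+o(1))n$ neighbors outside $\mathcal C_l$. Let $z$ be the indicator of $s=\min\{\Delta,k_l^2\}$ of them, and put

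$$L^1=L^0-\mathbf 1_{\mathcal C_l}\mathbf 1_{\mathcal C_l}^T+e_iz^T .$$

This is a $0/1$ matrix of rank at most $t$, and it differs from $L^0$. By Rotfel'd's inequality and the monotonicity of $f$,

$$\operatorname{pen}(L^1)\le\operatorname{pen}(L^0)-f(k_l)+f(\sqrt s)\le\operatorname{pen}(L^0).$$

In the blind program, passing from $L^0$ to $L^1$ changes the number of nonzero entries of $S$ by

$$\sum_{a,b\in\mathcal C_l}(2A_{ab}-1)\ -\ s .$$

The sum is always at most $k_l^2$. W.h.p. it is also at most $(2p_l-1)k_l^2+o(n)<\Delta$. So the change is not positive.

In the intelligent program, the hypothesis gives $s=k_l^2$ w.h.p., so $L^1$ is feasible. Its new ones lie on edges, so again $S$ gains no nonzero entries.

In both programs, all nonzero entries of $S$ at $L^0$ and at $L^1$ have modulus one. Hence $L^1$ is at least as good as $L^0$ for every objective (6). ∎
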